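# MINIMAX RATES IN ADDITIVE ARX MODELS AND THE ARITHMETIC OF LAGS

Claude

*Autonomous unpublished manuscript*

We study the estimation of the $\ell$th autoregressive coefficient in an ARX model where an i.i.d. uniform input enters at a set $N$ of lags through unknown functions of Hölder smoothness $m\le 1$. The errors are i.i.d. with four moments. Let $k$ be the least number of differences of lags in $N$ whose sum lies in $\{1,\dots,\ell\}$. We construct an estimate with uniform convergence rate $n^{-\tau}$, where $\tau=\min\{1/2,\;4m(4m+k)/(4m+1)^2\}$. This rate is optimal, already for normal errors, if $k=1$ or the autoregressive order is at least $\max N-\min N+\ell-1$. In these cases, uniform root-$n$ estimation is possible exactly when $m\ge(\sqrt{(k-1)^2+1}-(k-1))/4$. Below this threshold, the same lower bound holds up to logarithms when the unknown functions act on lags of the series itself.

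KEYWORDS: Additive autoregression, minimax rates, root-$n$ estimation, common factors, word length.

## 1. INTRODUCTION

ROOT-$n$ ESTIMATION OF THE LINEAR PART of a semiparametric time series model is usually obtained by assuming that the nonparametric part is smooth enough. Chen and Shen (1998, Example 2 and Proposition 2) treat the partial linear additive autoregression in this way. Their Fourier sieve requires Hölder smoothness $m>(1+\sqrt5)/4$. They observe in their footnote 6 that the linear and nonlinear lags may be arranged freely, and that an additive ARX model may be used instead. We ask how little smoothness is needed by the best estimate. The answer depends on the arrangement of the lags.

For independent observations the benchmark is the rate $n^{-4m/(4m+1)}$, which reaches $n^{-1/2}$ at $m=1/4$. It goes back to Bickel and Ritov (1988) for quadratic functionals. Robins, Li, Tchetgen, and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) extend it to partial linear and related problems. Estimates that work down to the corresponding root-$n$ threshold are given by Donald and Newey (1994), Liu, Mukherjee, Newey, and Robins (2017), and Newey and Robins (2018). Hu and Simchi-Levi (2026) obtain sharp bounds in terms of approximation and learning errors. For efficiency in additive and autoregressive partial linear models, see Yu, Mammen, and Park (2011) and Schick (1999). The lower bounds for independent data perturb the conditional mean of the linear regressor freely. That cannot be done in an autoregression, where the model itself generates the regressor.

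In this paper, we determine the minimax rate for an autoregressive coefficient in the additive ARX model. We assume i.i.d. uniform inputs and i.i.d. errors, and the lower bound needs a condition on the autoregressive order. The rate is governed by a word length $k$ in the group generated by the differences of the input lags. The familiar rate is the case $k=1$. Each larger $k$ gives a different exponent and an irrational threshold:

| $k$ | exponent below the threshold | threshold for root-$n$ |
|---|---|---|
| $1$ | $4m/(4m+1)$ | $1/4$ |
| $2$ | $4m(4m+2)/(4m+1)^2$ | $(\sqrt2-1)/4$ |
| $3$ | $4m(4m+3)/(4m+1)^2$ | $(\sqrt5-2)/4$ |

Every $k$ occurs with only three input lags. The upper and lower bounds match without logarithmic factors. We are not aware of an earlier appearance of these rates for $k\ge2$.

Several of our tools are borrowed:

- Products of estimates from separate subsamples are used as in Newey and Robins (2018).
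- The upper bound is a modulus of continuity argument in the spirit of Donoho and Liu (1991).
- The lower bound uses the loss of identification under a common ARMA factor (see Andrews and Ploberger (1996)).
- It also uses moment-matching priors, as in Lepski, Nemirovski, and Spokoiny (1999) and Wang, Brown, Cai, and Levine (2008).

The new elements are a least favorable prior with two different scales, and an inequality showing that further scales cannot make the problem harder.

Section 2 defines the model and gives examples. Section 3 constructs the estimate, and Section 4 states the lower bound. Section 5 returns to the examples, including the autoregression without inputs, for which we prove a lower bound only. Section 6 summarizes. The proofs are in the Appendices.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. *Model and Word Length*

Let $N$ be a finite nonempty set of nonnegative integers, and put $q=\max N-\min N$. We observe $(X_t,Y_t)$, $t=1,\dots,n$, from the stationary solution of

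$$Y_t=\sum_{i=1}^p\alpha_iY_{t-i}+\sum_{j\in N}\eta_j(X_{t-j})+e_t. \tag{2.1}$$

The parameter of interest is $\alpha_\ell$, for a fixed $\ell\le p$.

The *word length* $w(h)$ of an integer $h$ is the least number of elements of $N-N=\{i-j:i,j\in N\}$, repetitions allowed, that sum to $h$. Thus $w(0)=0$, and $w(h)=\infty$ if there is no such sum. Define

$$k_\ell=\min_{1\le h\le\ell}w(h).$$

For an integer $k\ge1$ let

$$\tau(m,k)=\min\left\{\frac12,\ \frac{4m(4m+k)}{(4m+1)^2}\right\},\qquad m_k=\frac{\sqrt{(k-1)^2+1}-(k-1)}{4}, \tag{2.2}$$

and set $\tau(m,\infty)=1/2$ and $m_\infty=0$. The number $m_k$ is the positive root of $(4m)^2+2(k-1)(4m)=1$. Hence $\tau(m,k)=1/2$ if and only if $m\ge m_k$.

### 2.2. *Examples*

EXAMPLE 1 (Distributed and Seasonal Lags): In a distributed lag model, $N$ is a block of consecutive lags. With monthly data one might instead take $N=\{0,12\}$, or add an intermediate lag and take $N=\{0,5,12\}$.

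EXAMPLE 2 (Three Inputs): Let $N=\{0,2,2k+1\}$ and $\ell=1$.

EXAMPLE 3 (Additive Autoregression): Let $N\subset\{1,\dots,p\}$ and $\ell\notin N$, and suppose

$$Y_t=\sum_{i\le p,\ i\notin N}\alpha_iY_{t-i}+\sum_{j\in N}\eta_j(Y_{t-j})+e_t. \tag{2.3}$$

When $N=\{p_1+1,\dots,p\}$, this is equation (2.5) of Chen and Shen (1998).

## 3. RATE OF CONVERGENCE

Fix constants $0<\bar a<1$, $C_0\ge3$, $C_1>0$, and $0<m\le1$.

**Condition A**

A.1. *$\{X_t\}$ is i.i.d. uniform on $[0,1]$ and independent of $\{e_t\}$.*

A.2. *$\{e_t\}$ is i.i.d., with $Ee_t=0$, $\sigma^2\equiv Ee_t^2\ge1/C_0$, and $Ee_t^4\le C_0$.*

A.3. *$\sum_i|\alpha_i|\le\bar a$.*

A.4. *$|\eta_j(x)|\le C_1$ and $|\eta_j(x)-\eta_j(x')|\le C_1|x-x'|^m$ for all $j,x,x'$.*

Let $\Theta$ be the set of $\theta=(\alpha,\eta,\sigma^2)$ allowed by Condition A. The error distribution is otherwise unknown.

Write $R_h=\operatorname{cov}(Y_0,Y_h)$ and $G_v(x)=E(Y_v\mid X_0=x)-EY_0$. Divide $[0,1]$ into $r$ equal cells, and let $\Pi_r$ replace a function by its averages over these cells. Put

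$$\Gamma^r_{vv'}=\int_0^1(\Pi_rG_v)(\Pi_rG_{v'}).$$

With $H=p+\max N$, let $T_r(\theta)$ be the vector of all $R_h$ and $\Gamma^r_{vv'}$ with $0\le h,v,v'\le H$.

We estimate $R_h$ by the sample autocovariance. With $n'=\lfloor n/4\rfloor$, we estimate $\Gamma^r_{vv'}$ by

$$\hat\Gamma^r_{vv'}=\frac1{n'^2}\sum_{s=1}^{n'}\ \sum_{s'=2n'+1}^{3n'}Y_{s+v}Y_{s'+v'}\big(r\,1\{X_s,X_{s'}\text{ lie in the same cell}\}-1\big).$$

Call the resulting vector $\hat T_r$.

Fix a finite $k$ with $1\le k\le k_\ell$. If $m>m_k$, replace $m$ by $m_k$, which only enlarges $\Theta$. Define

$$\delta=n^{-4m/(4m+1)},\qquad B=n^{-4m/(4m+1)^2},\qquad \bar r=\delta^{-1/(2m)},\qquad \underline r=B^{-1/(2m)}.$$

Then

$$\sqrt{\bar r}/n=\delta,\qquad \sqrt{\underline r}/n=\delta B,\qquad \delta B^{k-1}=n^{-\tau(m,k)}\ge n^{-1/2}. \tag{3.1}$$

Also $n\le\bar r\le n^2$ and $\delta/B\to0$. If $k\ge2$, then $\underline r\ge n$ and $2m(k-2)<1/4$. Numbers of cells are rounded up to integers, which affects only constants.

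For $k\ge2$, let $r_u=2^{-u}\underline r$ for $u=0,\dots,J$, where $n\le r_J<2n$. Let $\lambda_u=(1+u)^{-2}$ for $u<J$, and $\lambda_J=1$. The criterion is

$$M_n(\theta)=\frac n{\sqrt{\bar r}}\,|\hat T_{\bar r}-T_{\bar r}(\theta)|+\sum_{u=0}^J\lambda_u\frac n{\sqrt{r_u}}\,|\hat T_{r_u}-T_{r_u}(\theta)|,$$

where the sum is omitted if $k=1$. Let $\hat\theta_n\in\Theta$ satisfy $M_n(\hat\theta_n)\le\inf_\Theta M_n+1$. A measurable choice can be made from a countable dense subset of $\Theta$.

THEOREM 1—Rate: *Let $k\le k_\ell$ be finite. There is a constant $C$ such that, for every $x\ge1$,*

$$\limsup_{n\to\infty}\ \sup\ \Pr\big(|\hat\alpha_{n,\ell}-\alpha_\ell|>x\,n^{-\tau(m,k)}\big)\le C/x,$$

*where the supremum is over all models (2.1) satisfying Condition A.*

REMARK 1: (a) No condition on $p$ is needed. If $k_\ell=\infty$, one may take any $k$ with $m_k\le m$, and the rate is $n^{-1/2}$.

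(b) The estimate uses $m$ and the constants in Condition A. It also uses the known input distribution, through the weight $r$ in $\hat\Gamma^r$.

## 4. LOWER BOUND

**Condition B**

B.1. *The errors are $\mathcal N(0,1)$.*

B.2. *Either $k_\ell\in\{1,\infty\}$, or $p\ge q+\ell-1$.*

THEOREM 2—Lower Bound: *Suppose B.2 holds. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup\ \Pr\big(|\tilde\alpha-\alpha_\ell|\ge c\,n^{-\tau(m,k_\ell)}\big)\ge1/4,$$

*where the infimum is over all estimates, and the supremum is over the models (2.1) satisfying Condition A and B.1.*

COROLLARY 1: *Under B.2, the minimax rate in probability for $\alpha_\ell$ over Condition A is $n^{-\tau(m,k_\ell)}$. Uniform root-$n$ estimation is possible if and only if $m\ge m_{k_\ell}$.*

REMARK 2: (a) The exponent arises as follows. Oscillations of the $\eta_j$ on a scale finer than $1/n$ act like moving average noise, with autocovariances supported on $N-N$. If this noise has variance of order $b$, its moving average polynomial has a coefficient of order $b^{w(h)}$ at lag $h$, for $h$ of least word length in $\{1,\dots,\ell\}$. That polynomial can be cancelled by an autoregressive factor.

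Pairs of nearly equal inputs reveal $b$, but only up to an error $\delta$. Comparing $b=0$ with $b=\delta$ gives the bound $\delta^k$. It is better to place the same coarser oscillation, of variance $B\gg\delta$, under both hypotheses. This gives $(B+\delta)^k-B^k\asymp\delta B^{k-1}$. The common oscillation cannot be larger, since it would then serve as an instrument for the autoregressive coefficients.

(b) Theorem 2 concerns uniform performance. It does not exclude root-$n$ convergence at a fixed parameter, which is the form of the result in Chen and Shen (1998).

## 5. APPLICATIONS

PROPOSITION 1: *Consider (2.1) under Condition A.*

(i) *If two lags of $N$ differ by at most $\ell$, the minimax rate for $\alpha_\ell$ is $n^{-\min\{1/2,\,4m/(4m+1)\}}$.*

(ii) *If $N$ has one element, or the greatest common divisor of its differences exceeds $\ell$, the minimax rate is $n^{-1/2}$ for every $m>0$.*

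(iii) *If $N=\{0,5,12\}$ and $p\ge15$, the root-$n$ threshold is $(\sqrt{17}-4)/4$ for $\alpha_1$, $(\sqrt2-1)/4$ for $\alpha_2,\alpha_3,\alpha_4$, and $1/4$ for the other coefficients.*

(iv) *If $N=\{0,2,2k+1\}$ and $p\ge2k+1$, the minimax rate for $\alpha_1$ is $n^{-\tau(m,k)}$.*

EXAMPLE 3 CONTINUED: Suppose that A.3 holds, that A.4 holds on the real line, and that the errors are i.i.d. $\mathcal N(0,1)$. Then (2.3) has a unique stationary solution; see Doukhan (1994, Section 2.4). We observe $Y_1,\dots,Y_n$ from it.

PROPOSITION 2: *Suppose that $k=k_\ell<\infty$, that B.2 holds, and that $m<m_k$. There is $c>0$ such that, over this class of models (2.3),*

$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup\ \Pr\big(|\tilde\alpha-\alpha_\ell|\ge c\,n^{-\tau(m,k)}(\log n)^{-2k-2}\big)\ge1/2.$$

REMARK 3: In Chen and Shen's ordering with at least two nonlinear lags, $k_\ell=1$ for every $\ell$. Thus no linear coefficient can be estimated uniformly at the root-$n$ rate when $m<1/4$. We do not prove a matching upper bound for (2.3).

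## 6. SUMMARY

With i.i.d. uniform inputs and i.i.d. errors, and under the order condition B.2, the smoothness needed for uniform root-$n$ estimation in the additive ARX model is one of the numbers $m_1>m_2>\cdots$, or zero. The word length $k_\ell$ decides which, and it also determines the exact rate below the threshold. We leave open the exact rate when B.2 fails, the effect of an unknown input density, and the sharpness of Proposition 2.

## APPENDIX A: PROOFS OF THEOREMS

Constants $c,C$ do not depend on $n$, $r$, or the model, and $n$ is large. For a Laurent series $f$, let $[f]_h$ be the coefficient of $z^h$. Write $f^*(z)=f(1/z)$ and $\|f\|=\sum_h|[f]_h|$. This norm is submultiplicative.

Put $A(z)=1-\sum_i\alpha_iz^i$ and $1/A=\sum_va_vz^v$. By A.3, $\|A\|\le2$, the $a_v$ decay geometrically and uniformly, and $\|\log A\|\le C$. With $\bar\eta_j=\eta_j-\int\eta_j$,

$$\sum_{v\ge0}G_v(x)z^v=\frac{\sum_{j\in N}\bar\eta_j(x)z^j}{A(z)},\qquad Y_t=EY_0+\sum_{v\ge0}\{G_v(X_{t-v})+a_ve_{t-v}\}. \tag{a.1}$$

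LEMMA 1: *For $n\le r\le2n^2$, $E|\hat T_r-T_r(\theta)|\le C\sqrt r/n$.*

PROOF: We have $Y_t-EY_0=\sum_va_v\epsilon_{t-v}$, where $\epsilon_t=\sum_j\bar\eta_j(X_{t-j})+e_t$ is finitely dependent with bounded fourth moment. In a sum $\sum_t\epsilon_{t-v}\epsilon_{t+h-v'}$, each term is independent of all but boundedly many others. So the sum has variance at most $Cn$. Minkowski's inequality, together with the same bound for the sample mean, gives $E|\hat R_h-R_h|\le Cn^{-1/2}$.

Let $\phi_1,\dots,\phi_{r-1}$ be an orthonormal basis of the step functions on the $r$ cells that have integral zero. Then $\hat\Gamma^r_{vv'}=\hat x^T\hat y$, where

$$\hat x_i=\frac1{n'}\sum_{s=1}^{n'}Y_{s+v}\phi_i(X_s),\qquad E\hat x_i=\int G_v\phi_i,$$

and $\hat y$ is formed in the same way from the second block and $v'$.

Let $\int\phi=0$ and $\int\phi^2=1$. Each term of $\sum_sG_b(X_{s+v-b})\phi(X_s)$ is independent of all but at most two others. So this sum has variance at most $3n\sup_x G_b(x)^2$. The other terms arising from (a.1) are sums of uncorrelated variables. Minkowski's inequality now shows that the covariance matrices $S_x,S_y$ of $\hat x,\hat y$ have operator norm at most $C/n$.

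In $\hat y$, retain only the terms of (a.1) with index less than $n'-H$. This changes $\hat\Gamma^r_{vv'}$ by an exponentially small amount in $L_1$. It preserves $E\hat y$ and the bound on $S_y$, and it makes $\hat y$ independent of $\hat x$. The product then has mean $\Gamma^r_{vv'}$ and variance

$$\operatorname{tr}(S_xS_y)+(E\hat x)^TS_y(E\hat x)+(E\hat y)^TS_x(E\hat y)\le C(r/n^2+1/n).\qquad Q.E.D.$$

Let $\mathcal V_i$ be the span of $\{z^h:w(h)\le i\}$, and let $|f|_i=\sum_{w(h)\ge i}|[f]_h|$. Since $w$ is subadditive,

$$\mathcal V_i\mathcal V_l\subset\mathcal V_{i+l},\qquad |fg|_{i+l}\le|f|_i\,\|g\|\quad\text{for }g\in\mathcal V_l. \tag{a.2}$$

Define

$$g_r(z)=\sigma^{-2}\sum_{i,j\in N}z^{i-j}\int(\bar\eta_i-\Pi_r\bar\eta_i)(\bar\eta_j-\Pi_r\bar\eta_j).$$

Then $g_r\in\mathcal V_1$, and $\|g_r\|\le Cr^{-2m}$ by A.4. Below, primes on $A$, $\sigma$, $g_r$, $R$, and $\Gamma^r$ refer to a second parameter $\theta'$.

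LEMMA 2: *For $\theta,\theta'\in\Theta$, define $Q$ by $1+Q=\sigma'^2AA^*/(\sigma^2A'A'^*)$. Then, for every $r$,*

$$Q(1+g_r')=g_r-g_r'+E_r,\qquad \|E_r\|\le C|T_r(\theta)-T_r(\theta')|. \tag{a.3}$$

PROOF: Let $R(z)=\sum_hR_hz^h$ and $\Gamma^r(z,y)=\sum_{v,v'}\Gamma^r_{vv'}z^vy^{v'}$. By (a.1),

$$R(z)-\Gamma^r(z,1/z)=\frac{\sigma^2(1+g_r)}{AA^*}. \tag{a.4}$$

Put $\Psi=AA'$ and $d=|T_r(\theta)-T_r(\theta')|$.

The product $(\Gamma^r-\Gamma'^r)(z,y)\Psi(z)\Psi(y)$ is a polynomial of degree at most $H$ in each variable. Its coefficients involve only the differences $\Gamma^r_{vv'}-\Gamma'^r_{vv'}$ with $v,v'\le H$, so they are at most $Cd$. Dividing by $\Psi(z)\Psi(y)$ and setting $y=1/z$ gives $\|(\Gamma^r-\Gamma'^r)(z,1/z)\|\le Cd$.

Next, $F=(R-R')\Psi\Psi^*$ is a symmetric Laurent polynomial of degree at most $H$. Integrating over the unit circle with normalized measure, and using $|\Psi|\le4$,

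$$\frac1{16}\int F^2\le\int F\,(R-R')=\sum_{|h|\le H}[F]_h(R_h-R_h')\le Cd\Big(\int F^2\Big)^{1/2}.$$

Hence $\|F\|\le Cd$ and $\|R-R'\|\le Cd$. Now subtract the two versions of (a.4) and multiply by $AA^*/\sigma^2$. $\quad Q.E.D.$

LEMMA 3: *Let $k\le k_\ell$, $m\le m_k$, and $1\le\Xi\le cB/\delta$ for a small constant $c$. Suppose that $|T_{\bar r}(\theta)-T_{\bar r}(\theta')|\le\Xi\sqrt{\bar r}/n$. If $k\ge2$, suppose also that*

$$|T_{r_u}(\theta)-T_{r_u}(\theta')|\le\Xi\sqrt{r_u}/(n\lambda_u),\qquad u=0,\dots,J.$$

*Then $|\alpha_\ell-\alpha_\ell'|\le C\Xi\,\delta B^{k-1}$.*

PROOF: For $r\ge n$ we have $\|g_r'\|\le1/2$. Taking $r=\bar r$ in (a.3) gives $\|Q\|\le C\Xi\delta$. We claim that

$$|Q|_i\le C\Xi\,\delta B^{i-1},\qquad 1\le i\le k. \tag{a.5}$$

The case $i=1$ has just been shown. Let $2\le i\le k$, and write $f_u=g'_{r_u}$. Thus $\|f_u\|\le C2^{2mu}B$.

At $r=r_J$, (a.3) reads $Q=-f_JQ+V+E$, where $V\in\mathcal V_1$ and $\|E\|\le C\Xi n^{-1/2}$. Iterating,

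$$Q=(-f_J)^{i-1}Q+(V+E)\sum_{l=0}^{i-2}(-f_J)^l.$$

The terms containing $V$ belong to $\mathcal V_{i-1}$. Therefore

$$|Q|_i\le|f_J^{\,i-1}Q|_i+C\Xi n^{-1/2}. \tag{a.6}$$

We move from the resolution $r_J$ to $r_0$ by telescoping:

$$f_J^{\,i-1}=f_0^{\,i-1}+\sum_{u=1}^J(f_u-f_{u-1})F_u,\qquad F_u=\sum_{l=0}^{i-2}f_u^{\,l}f_{u-1}^{\,i-2-l}.$$

Here $F_u\in\mathcal V_{i-2}$ and $\|F_u\|\le C(2^{2mu}B)^{i-2}$. Subtracting (a.3) at $r_{u-1}$ from (a.3) at $r_u$, and using (3.1), gives

$$|(f_u-f_{u-1})Q|_2\le\|E_{r_u}\|+\|E_{r_{u-1}}\|\le C\Xi(1+u)^22^{-u/2}\delta B.$$

Also $\|f_0^{\,i-1}Q\|\le C\Xi\delta B^{i-1}$. By (a.2),

$$|f_J^{\,i-1}Q|_i\le C\Xi\,\delta B^{i-1}\Big(1+\sum_{u\ge1}(1+u)^22^{-u\{1/2-2m(i-2)\}}\Big).$$

The series converges because $2m(i-2)<1/4$. Since $n^{-1/2}\le\delta B^{i-1}$, (a.6) now gives (a.5).

The weight $\omega(h)=B^{-\min\{w(h),k\}}$ satisfies $\omega(h+h')\le\omega(h)\omega(h')$. So the norm $\|f\|_\omega=\sum_h\omega(h)|[f]_h|$ is submultiplicative. By (a.5), $\|Q\|_\omega\le C\Xi\delta/B\le1/2$. Hence $\|\log(1+Q)\|_\omega\le C\Xi\delta/B$.

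For $1\le h\le\ell$ we have $\omega(h)=B^{-k}$, and so

$$|[\log(1+Q)]_h|\le C\Xi\,\delta B^{k-1}.$$

Finally, $\log(1+Q)=\log(\sigma'^2/\sigma^2)+U+U^*$, where $U=\log A-\log A'$ is a power series with no constant term and bounded norm. Thus $|[U]_h|\le C\Xi\delta B^{k-1}$ for $h\le\ell$. The identity $A-A'=A'(e^U-1)$ completes the proof. $\quad Q.E.D.$

PROOF OF THEOREM 1: Let $\theta_0$ be the true parameter. By Lemma 1 and $\sum_u\lambda_u\le3$, the variable $\Xi=2M_n(\theta_0)+1$ has $E\Xi\le C$. By the triangle inequality, the pair $(\hat\theta_n,\theta_0)$ satisfies the inequalities of Lemma 3 with this $\Xi$. Markov's inequality and (3.1) bound the probability in the theorem by $C/x+C\delta/B$, and $\delta/B\to0$. $\quad Q.E.D.$

PROOF OF THEOREM 2: It suffices to find two mixtures of admissible models, each with a fixed value of $\alpha_\ell$, with two properties. The two values must differ by at least $2cn^{-\tau(m,k_\ell)}$, and the total variation distance between the mixtures must be at most $1/2$.

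For centered normal laws with covariance matrices $S_0,S_1\ge I/4$, the sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\{S_0^{-1}(S_1-S_0)S_1^{-1}(S_1-S_0)\}\le8\|S_1-S_0\|_F^2, \tag{a.7}$$

where $\|\cdot\|_F$ is the Frobenius norm. If $\tau=1/2$, compare white noise with the autoregression whose only nonzero coefficient is a small multiple of $n^{-1/2}$ at lag $\ell$. Then (a.7) and Pinsker's inequality give the result.

Assume from now on that $k=k_\ell<\infty$ and $m<m_k$. If $k=1$, replace $N$ by two of its elements at distance at most $\ell$, and set the other functions to zero.

*Step 1: Random functions.* Let $\psi(x)=\cos(\pi x/2)1\{|x|\le1\}$. For i.i.d. standard normal $\zeta_b$, put

$$\xi_r(x)=\sum_{b\in\mathbb Z}\zeta_b\,\psi(rx-b).$$

Its covariance kernel satisfies $K_r(x,x)=1$ and $0\le K_r\le1$, and it vanishes when $|x-x'|\ge2/r$. Let $\bar\xi$ and $\underline\xi$ be independent processes of this form, with $r=\bar r$ and $r=\underline r$ respectively.

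Fix $j_0\in N$ and a small $\kappa>0$. The two hypotheses are

$$\begin{aligned}
H_1:&\quad \eta_j=\sqrt{\kappa B}\,\underline\xi+\sqrt{\kappa\delta}\,\bar\xi,\\
H_0:&\quad \eta_j=\sqrt{\kappa B}\,\underline\xi+1\{j=j_0\}\sqrt\nu\,\bar\xi.
\end{aligned}$$

When $k=1$, omit $\underline\xi$, and read $B$ as $0$ in the construction.

Let $\chi(z)=\sum_{j\in N}z^j$ and $\varphi=\chi\chi^*$. Put

$$f_1=1+\kappa(B+\delta)\varphi,\qquad f_0=1+\nu+\kappa B\varphi.$$

On the unit circle, $0\le\varphi\le|N|^2$. So we can choose $\nu\in[0,\kappa\delta|N|^2]$ such that $\int\log f_0=\int\log f_1$. Call this common value $\log s$.

*Step 2: Autoregressive polynomials.* For small $b\ge0$ let

$$c_b(z)=\exp\Big(\sum_{h\ge1}[\log(1+b\varphi)]_hz^h\Big).$$

By the Fejér–Riesz theorem, $c_b$ is a polynomial of degree at most $q$. Its coefficients are analytic in $b$ near zero, and $c_0=1$. Put $b_1=\kappa(B+\delta)$ and $b_0=\kappa B/(1+\nu)$. Then

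$$f_i=s\,c_{b_i}c_{b_i}^*,\qquad \kappa\delta\le b_1-b_0\le C\kappa\delta.$$

The coefficients of $\varphi$ are positive on $N-N$ and zero elsewhere. Hence $[\varphi^l]_h>0$ if $w(h)\le l$, and $[\varphi^l]_h=0$ otherwise. It follows that, for $1\le h\le\ell$,

$$[c_b]_h=\mu_hb^k+O(b^{k+1}),\qquad \mu_h=(-1)^{k+1}[\varphi^k]_h/k,$$

and $\mu_h\ne0$ exactly when $w(h)=k$.

If $\mu_\ell\ne0$, set $\tilde A=1$. Otherwise choose $h<\ell$ with $w(h)=k$, and set $\tilde A=1-\gamma z^{\ell-h}$ with $\gamma=\bar a/2$. Under $H_i$, use the autoregressive polynomial $A_i=\tilde Ac_{b_i}$.

This polynomial has degree at most $\ell$ if $k=1$, and at most $q+\ell-1$ otherwise. So its degree is at most $p$ by B.2. It satisfies A.3 for large $n$. Moreover,

$$\frac{f_0}{A_0A_0^*}=\frac{f_1}{A_1A_1^*}=\frac s{\tilde A\tilde A^*},\qquad\|A_1-A_0\|\le C\kappa\delta. \tag{a.8}$$

Differentiating the analytic function $b\mapsto[\tilde Ac_b]_\ell$ gives

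$$|[A_1]_\ell-[A_0]_\ell|\ge c\,\gamma\kappa^k\,n^{-\tau(m,k)}. \tag{a.9}$$

*Step 3: Distance between the normal mixtures.* Condition on the whole input sequence. Under $H_i$,

$$Y_t=\sum_{v\ge0}\Big\{[\underline P_i]_v\,\underline\xi(X_{t-v})+[\bar P_i]_v\,\bar\xi(X_{t-v})+[1/A_i]_v\,e_{t-v}\Big\},$$

where

$$\underline P_i=\sqrt{\kappa B}\,\chi/A_i,\qquad \bar P_1=\sqrt{\kappa\delta}\,\chi/A_1,\qquad \bar P_0=\sqrt\nu\,z^{j_0}/A_0.$$

So $(Y_1,\dots,Y_n)$ is centered normal. Its covariance matrix $S_i$ is at least $I/4$, because the errors alone contribute the spectral density $|A_i|^{-2}\ge1/4$.

Let $K_r^{vv'}$ be the $n\times n$ matrix with entries $K_r(X_{t-v},X_{t'-v'})1\{t-v\ne t'-v'\}$. Since $K_r(x,x)=1$,

$$S_i=S+\sum_{v,v'}\Big\{[\underline P_i]_v[\underline P_i]_{v'}K_{\underline r}^{vv'}+[\bar P_i]_v[\bar P_i]_{v'}K_{\bar r}^{vv'}\Big\}. \tag{a.10}$$

Here $S$ is the Toeplitz matrix with symbol $f_i/(A_iA_i^*)$. By (a.8), it is the same under both hypotheses.

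Thus $S_1-S_0$ is a linear combination of the matrices $K_r^{vv'}$. The absolute values of its coefficients sum to at most $C\kappa\delta B$ for $r=\underline r$, and to at most $C\kappa\delta$ for $r=\bar r$. Also $E\|K_r^{vv'}\|_F^2\le4n^2/r$. By Minkowski's inequality and (3.1),

$$\big(E\|S_1-S_0\|_F^2\big)^{1/2}\le C\kappa\,n\big(\delta B/\sqrt{\underline r}+\delta/\sqrt{\bar r}\big)\le C\kappa.$$

By (a.7) and Pinsker's inequality, the two mixtures are at total variation distance at most $C\kappa$.

*Step 4: Bounded coefficients.* Choose an integer $M$ with $m(M+1)>1$. Gaussian quadrature provides a finitely supported law with the same first $M$ moments as $\mathcal N(0,1)$. Replace the coefficients $\zeta_b$, one at a time, by independent variables with this law.

Consider one coefficient $\zeta_b$ at resolution $r$, and let $P$ be the corresponding series $\underline P_i$ or $\bar P_i$. Note that $r\ge n$ and $\|P\|\le Cr^{-m}$. Given the inputs and all other coefficients, the observation vector is normal, with covariance at least $I/4$ and mean $y_0+\zeta_by$. Here

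$$|y|\le\sum_v|[P]_v|\ \#\{1\le t\le n:|rX_{t-v}-b|<1\}^{1/2}.$$

Each count is binomial with mean at most $2$, so $E|y|^{M+1}\le Cr^{-m(M+1)}$.

The $(M+1)$th derivative of this normal density with respect to $\zeta_b$ has $L_1$ norm at most $C|y|^{M+1}$. By Taylor's formula, one replacement changes the mixture by at most $Cr^{-m(M+1)}$ in total variation. There are $r+1$ relevant coefficients at resolution $r$, so the total change tends to zero.

After the replacement, $|\xi_r|\le C$ and $\xi_r$ has Lipschitz constant at most $Cr$. Its multiplier in $\eta_j$ is at most $C\sqrt\kappa\,r^{-m}$. For small $\kappa$, A.4 therefore holds surely, and the distance between the two mixtures is at most $1/2$. Together with (a.9), this proves the theorem. $\quad Q.E.D.$

## APPENDIX B: PROOFS OF PROPOSITIONS

PROOF OF PROPOSITION 1: By Corollary 1, it is enough to compute $k_\ell$. In (i), $k_\ell=1$. In (ii), $k_\ell=\infty$.

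(iii) The positive differences are $5$, $7$, and $12=5+7$. If $1\le5a+7b\le4$, then $a$ and $b$ have opposite signs. A word with these net multiplicities of $5$ and $7$ needs $|a|+|b|$ letters, since the letters $\pm12$ leave $a-b$ unchanged. The shortest solutions for $h=1,2,3,4$ are $(3,-2)$, $(-1,1)$, $(2,-1)$, and $(-2,2)$. Hence $k_1=5$, $k_2=k_3=k_4=2$, and $k_\ell=1$ for $\ell\ge5$.

(iv) The nonzero differences are $\pm2$ and $\pm2k\pm1$. The identity $1=(2k-1)-2(k-1)$ gives $w(1)\le k$. Conversely, suppose that a word for $1$ has $a$ odd letters and $b$ letters $\pm2$. Then $a$ is odd, so the odd letters have a sum of absolute value at least $2k-a$. Therefore $a+2b\ge2k-1$, which gives $a+b\ge k$. $\quad Q.E.D.$

PROOF OF PROPOSITION 2: Put $L=\log n$. Use Steps 1 and 2 of the proof of Theorem 2 with $\kappa=\gamma=L^{-2}$, keeping the normal coefficients. The bound (a.9) remains valid, because $b_1/\gamma\to0$. It gives the required separation.

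For $i=0,1$, define an auxiliary process by equation (2.1) with polynomial $A_i$ and $X_s=Y_s$, subject to one change. For $s\le0$, replace $\underline\xi(Y_s)$ and $\bar\xi(Y_s)$ by fresh independent standard normal variables. Let $\mathbb Q_i$ be the law of $(Y_1,\dots,Y_n)$. We show that each $\mathbb Q_i$ is within $o(1)$ of a mixture of admissible models, and that $\mathbb Q_0$ and $\mathbb Q_1$ are within $o(1)$ of each other, both in total variation.

*Step 1: Admissibility.* Let $\langle y\rangle$ be the point of $[-L,L]$ nearest to $y$. In (2.3), use the coefficients $-[A_i]_l$ at the lags $l\notin N$. At $j\in N$, use the function

$$y\mapsto-[A_i]_j\langle y\rangle+\eta_j(\langle y\rangle).$$

With probability tending to one, all the $\zeta_b$ relevant on $[-L,L]$ are $O(\sqrt L)$. Since $[A_i]_j=O(\kappa)$, these functions then have supremum and Hölder norms $o(1)$.

Fix such coefficients. In both the stationary model and the auxiliary process, the conditional mean of $Y_t$ given the past tends to zero in probability, for $1\le t\le p$. So in both, $(Y_1,\dots,Y_p)$ is within $o(1)$ of $\mathcal N(0,I_p)$. After time $p$ the two processes have the same transitions until they leave $[-L,L]$. The stationary process is a Gaussian autoregression plus a bounded term, so it leaves this interval by time $n$ with probability $o(1)$. This proves the first assertion.

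*Step 2: Predictive distributions.* Let $S_i(y)$ be the matrix (a.10), with $X_s=y_s$ for $s\ge1$, and with the kernel set to zero for distinct indices of which one is nonpositive.

Given the $\zeta_b$ and the presample variables, the density of the auxiliary process at $y$ equals the density at $y$ of the ARX model with fixed inputs $y$. Integrating out shows that $\mathbb Q_i$ has density at $y$ equal to the $\mathcal N(0,S_i(y))$ density at $y$.

The leading $t\times t$ block $S_{it}$ depends only on $y_1,\dots,y_{t-1}$, because $\min N\ge1$. Hence $Y_t$ given the past is normal, with variance and mean

$$v_{it}=\frac1{(S_{it}^{-1})_{tt}}\ge1,\qquad \mu_{it}=-v_{it}\sum_{s<t}(S_{it}^{-1})_{ts}Y_s.$$

In particular, the conditional densities are bounded by one.

*Step 3: Close pairs.* For each resolution $r$ in use, call a pair $s\ne s'$ close if $|Y_s-Y_{s'}|<2/r$. The number $D_r$ of close ordered pairs has mean at most $4n^2/r$.

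An interval of length $8/r$ contains $L$ or more observations with probability at most $(8n/r)^L$. Since $m<m_k$, the ratio $r/n$ is a positive power of $n$. So, with $\mathbb Q_0$-probability tending to one, all $|Y_t|\le L$ and no index is close to more than $L$ others. We work on this event.

Take absolute values and inequalities of matrices entrywise, and let $\mathbf 1$ be the vector of ones. Each $K_r^{vv'}$ has row and column sums at most $L$, and $|K_r^{vv'}\mathbf 1|^2\le LD_r$. By (a.8) and (a.10), the symmetric matrix $W=|S_0-I|+|S_1-I|$ has row sums $o(1)$.

The Neumann series shows that $|S_{it}^{-1}|$ is dominated by the corresponding block of $(I-W)^{-1}$. Therefore $|S_{0t}^{-1}-S_{1t}^{-1}|$ is dominated by the corresponding block of

$$(I-W)^{-1}\,|S_0-S_1|\,(I-W)^{-1}.$$

Put $\rho=(I-W)^{-1}|S_0-S_1|\mathbf 1$. It follows that $|\mu_{0t}-\mu_{1t}|+|v_{0t}-v_{1t}|\le CL\rho_t$. The coefficient bounds following (a.10) give

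$$\sum_t\rho_t^2\le C\kappa^2L\big(\delta^2B^2D_{\underline r}+\delta^2D_{\bar r}\big)=O_p(\kappa^2L).$$

So the Kullback–Leibler divergences between the two predictive laws have sum $O_p(\kappa^2L^3)=o_p(1)$ under $\mathbb Q_0$.

*Step 4: Conclusion.* Fix $\varepsilon>0$, and let $t_\varepsilon$ be the first time at which the running sum of these divergences exceeds $\varepsilon$. This time is predictable. Let $\mathbb Q'$ use the predictive laws of $\mathbb Q_1$ before $t_\varepsilon$, and those of $\mathbb Q_0$ from then on.

The divergence from $\mathbb Q_0$ to $\mathbb Q'$ is at most $\varepsilon$, and $\mathbb Q'$ agrees with $\mathbb Q_1$ on $\{t_\varepsilon>n\}$. By Pinsker's inequality, the distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $2\sqrt\varepsilon+\mathbb Q_0(t_\varepsilon\le n)$. Let $n\to\infty$, and then let $\varepsilon\to0$. $\quad Q.E.D.$
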